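# Generalization under Lazy Training: A Short Proof of the Montanari–Zhong Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network with $N$ neurons in dimension $d$, linearized at a random initialization, can fit $n$ noisy labels exactly and still predict well. Montanari and Zhong proved that, once $Nd$ exceeds $n$ by a polylogarithmic factor, ridge regression in this neural tangent (NT) model has nearly the same test error as infinite-width kernel regression. The latter behaves like polynomial regression with a larger ridge parameter.

We give a short proof of their theorem, with the same rates, for every square-integrable target and every ridge parameter, including zero. Both approximations follow from one identity and one stability lemma for the map from labels to predictors. The argument uses no eigenvector perturbation, no truncation and no bias–variance decomposition. It also shows that the predictors themselves are close in $L^2$, and it covers the scalings $n\asymp d^\ell$, $\ell\ge2$, which the original theorem excludes.

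## 1 Introduction

In the lazy regime, training a neural network amounts to linear regression on its tangent features [JGH18, COB19]. These features are random and usually outnumber the samples. Two questions arise about the resulting predictor.

- **Q1.** How many neurons are needed for it to perform like its infinite-width limit?
- **Q2.** What does that limit learn in high dimension?

Montanari and Zhong [MZ22] answered both for two-layer networks with covariates uniform on the sphere. Up to logarithms, $Nd\gg n$ suffices. When $n$ lies between $d^\ell$ and $d^{\ell+1}$, the limit acts as ridge regression on polynomials of degree $\ell$.

Their proof compares bias, variance and cross terms one at a time. Its hardest step enlarges the sample, sorts the eigenvalues of three kernel matrices into clusters, and compares the corresponding eigenspaces. A further argument is needed when $n\asymp d$. The proof given here has three steps instead.

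**Changing the kernel is changing the labels.** Take the coefficients of the infinite-width solution and use them with the approximating kernel, either finite-width or polynomial. The resulting function is close to the infinite-width predictor. It is also the exact ridge fit, for the approximating kernel, to slightly different labels.

**Ridge fits are stable in the labels.** Suppose the regularized kernel matrix has its eigenvalues bounded below. Then the fit to any vector $r\in\mathbb R^n$ has $L^2$ norm at most $\|r\|/\sqrt n$, up to logarithms. This replaces the eigenspace analysis.

**The eigenvalues are bounded below.** The high-degree part of the kernel contributes almost a multiple of the identity, and this contribution survives at finite width.

The outside results we use are the matrix Khintchine inequality, symmetrization, and classical facts about the sphere. Section 2 states the results, Section 3 discusses earlier work, and Section 4 collects the tools. The proofs are in Sections 5 and 6, with one calculus estimate in Appendix A.

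## 2 Main results

### 2.1 Notations

Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $L^2$ refer to the uniform probability measure on $\mathbb S$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We abbreviate positive semidefinite as p.s.d.

All limits are taken as $d\to\infty$, with $n$ and $N$ depending on $d$. "With high probability" means with probability tending to one. The letter $C$ denotes varying constants that depend only on the quantities $\ell,c_0,B,\sigma$ introduced below.

We write $\xi=O_{\mathbb P}(\zeta)$ if for each $\epsilon>0$ there is $C_\epsilon$ such that $\mathbb P(|\xi|>C_\epsilon\zeta)\le\epsilon$ for all large $d$. By Markov's inequality, a nonnegative random variable is $O_{\mathbb P}$ of any of its conditional expectations. We use this fact freely.

Given sample points $x_1,\dots,x_n$ and a kernel $H$ on $\mathbb S$, the bold letter $\mathbf H$ denotes the matrix $(H(x_i,x_j))_{i,j\le n}$. For $\alpha,r\in\mathbb R^n$ and $\eta\ge0$, set
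$$
H[\alpha]:=\sum_{i=1}^n\alpha_iH(\cdot,x_i),\qquad 
\mathcal T_H^\eta\, r:=H\big[(\mathbf H+\eta I)^{-1}r\big].
$$
Thus $\mathcal T_H^\eta$ is the linear map that sends labels to the ridge predictor. We write $\|\mathcal T_H^\eta\|$ for its norm as a map from $\mathbb R^n$ to $L^2$.

### 2.2 Definitions and assumptions

The covariates $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S$ and form the rows of $X\in\mathbb R^{n\times d}$. The label vector is $y\in\mathbb R^n$. The weights $W=(w_1,\dots,w_N)$ are i.i.d. uniform on the unit sphere and independent of $(X,y)$. Throughout,
$$q:=\log(Nd).$$

**Assumption 1.** The activation $\sigma$ has a weak derivative with $|\sigma'(z)|\le B(1+|z|)^B$ for some $B>0$. For a fixed integer $\ell\ge1$,
$$v:=\sum_{k\ge\ell}\mu_k^2>0,$$
where $\mu_k$ are the coefficients of $\sigma'$ in the orthonormal Hermite basis.

**Assumption 2.** For a fixed $c_0>0$,
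$$
c_0d^\ell\le n\le \frac{d^{\ell+1}}{(\log d)^{\ell+5}},\qquad n\le\frac{Nd}{q^{2B+5}}.
$$

The single-neuron, finite-width and infinite-width kernels are
$$
K_w(x,x'):=\sigma'(\langle w,x\rangle)\,\sigma'(\langle w,x'\rangle)\frac{\langle x,x'\rangle}{d},\qquad 
K_N:=\frac1N\sum_{k=1}^NK_{w_k},\qquad K:=\mathbb E_wK_w .
$$
The kernel $K_N$ has the feature map $\Phi(x)=(Nd)^{-1/2}\big(\sigma'(\langle w_k,x\rangle)\,x\big)_{k\le N}\in\mathbb R^{Nd}$.

Let $Q_k$ be the Gegenbauer polynomial of degree $k$ for dimension $d$, normalized by $Q_k(1)=1$. By Lemma 2 below,
$$
K(x,x')=\sum_{k\ge0}\gamma_kQ_k(\langle x,x'\rangle/d). \tag{1}
$$
The polynomial kernel $K^p$ is the sum of the terms with $k\le\ell$, and $K^>:=K-K^p$ is the remainder.

### 2.3 Structure of the kernel matrix

We need two estimates on the kernel matrices. Both have counterparts in [MZ22], and both are proved here.

**Theorem 1.** *Under Assumptions 1 and 2,*
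$$
\mathbb E\|\mathbf K-\mathbf K^p-vI\|\le C\sqrt{\frac{n(\log n)^{\ell+2}}{d^{\ell+1}}}, \tag{2}
$$
$$
\|\mathbf K^{-1/2}\mathbf K_N\mathbf K^{-1/2}-I\|=O_{\mathbb P}\Big(\sqrt{\frac{nq^{B+2}}{Nd}}\Big). \tag{3}
$$
*In particular, the smallest eigenvalues of $\mathbf K$ and $\mathbf K_N$ are at least $v-o_{\mathbb P}(1)$.*

### 2.4 Test error

For $\lambda\ge0$, the NT, kernel and polynomial ridge predictors are
$$
\hat f_{\rm NT}:=\mathcal T_{K_N}^{\lambda}\,y,\qquad 
\hat f_{\rm KRR}:=\mathcal T_K^{\lambda}\,y,\qquad 
\hat f_{\rm PRR}:=\mathcal T_{K^p}^{\lambda+v}\,y .
$$
By Theorem 1 they are well defined with high probability, even for $\lambda=0$. In that case $\hat f_{\rm NT}$ is the minimum-norm NT interpolator. For a target $f_*$, denote their test errors $\|f_*-\hat f\|_{L^2}^2$ by $R_{\rm NT}(\lambda)$, $R_{\rm KRR}(\lambda)$ and $R_{\rm PRR}(\lambda+v)$.

**Theorem 2** (Montanari–Zhong). *Let Assumptions 1 and 2 hold. Let $y_i=f_*(x_i)+\varepsilon_i$, where $f_*\in L^2$ and the $\varepsilon_i$ are i.i.d., independent of $X$, with mean zero and variance $\sigma_\varepsilon^2$. Put $\tau^2:=\|f_*\|_{L^2}^2+\sigma_\varepsilon^2$. Then, for any $\lambda\ge0$,*
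$$
R_{\rm NT}(\lambda)=R_{\rm KRR}(\lambda)+O_{\mathbb P}\Big(\tau^2\sqrt{\frac{n(\log Nd)^{2B+4}}{Nd}}\Big),
$$
$$
R_{\rm KRR}(\lambda)=R_{\rm PRR}(\lambda+v)+O_{\mathbb P}\Big(\tau^2\sqrt{\frac{n(\log n)^{\ell+4}}{d^{\ell+1}}}\Big).
$$

This contains the main theorem of [MZ22, Section 3.4]. The unspecified exponents there can be taken to be $C_0=\ell+5$, $C=\max(2B+5,\ell+4)$ and $C'=2B+4$. For $\ell\ge2$, that theorem requires $n\ge d^\ell(\log d)^{C_0}$, whereas $n\ge c_0d^\ell$ suffices here. The implied constants do not depend on $\lambda$, $f_*$ or the noise law, all of which may vary with $d$.

We deduce Theorem 2 from a statement that needs no model for the labels.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $y$ be any random vector such that $(X,y)$ is independent of $W$. Then, for any $\lambda\ge0$,*
$$
\|\hat f_{\rm NT}-\hat f_{\rm KRR}\|_{L^2}^2=O_{\mathbb P}\Big(\frac{q^{2B+3}}{Nd}\|y\|^2\Big), \tag{4}
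$$
$$
\|\hat f_{\rm PRR}-\hat f_{\rm KRR}\|_{L^2}^2=O_{\mathbb P}\Big(\frac{(\log n)^{\ell+3}}{d^{\ell+1}}\|y\|^2\Big). \tag{5}
$$

## 3 Related work

The closest work is [MZ22], and we know of no other proof of its main theorem. We keep three of its ideas: the harmonic expansion of $K$, the normalization by $\mathbf K^{-1/2}$ in (3), and moment estimates over the weights with the infinite-width coefficients held fixed.

Our stability lemma plays the role of the estimate
$$\big\|\mathbf K_N^{-1}\,\mathbb E_x[k_N(x)k_N(x)^\top]\,\mathbf K_N^{-1}\big\|\le C/n,\qquad k_N(x):=(K_N(x,x_i))_{i\le n},$$
which is the object of the eigenspace analysis in Appendices B.2 and C of that paper. Our version loses a logarithmic factor, which the statement of the theorem already allows. Montanari and Zhong also prove their kernel matrix estimates with superpolynomially small failure probability. The test error theorem does not assert such probabilities, and we do not reprove that refinement.

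Related comparisons are known for random features models, in which only the second layer is trained. Mei, Misiakiewicz and Montanari [MMM22] work under hypercontractivity and spectral assumptions. Wang and Zhu [WZ23] treat nearly orthogonal deterministic data and a random single-neuron target. In these models the comparison with kernel regression is made for $N\gg n$. See [MM23] for a survey.

Each of our probabilistic tools has earlier sources.

- Lemma 1(a) is Rudelson's argument [Rud99]; see also [Tro16].
- Comparing regularized empirical and population covariances is standard for kernel regression with a positive ridge [CDV07, RR17]. In Lemma 3 the regularization is only a device of the proof, unrelated to $\lambda$, so the comparison applies to interpolators.
- Ghorbani et al. [GMMM21] used the moment method to show that high-degree Gegenbauer matrices are close to the identity. Quantitative versions appear in [MZ22, MS24]. Our proof of (2) follows the decoupling approach, for which see [Ver12, MMM22], Kaushik, Romberg and Muthukumar [KRM25], and Mao and Muthukumar [MM26]. Laplace's integral lets us treat all degrees above $\ell$ at once.

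The decoupling approach simplifies the kernel matrix estimate (2). The contribution of this note is the passage from kernel matrices to test errors in Section 6, which is where most of the work in [MZ22] lies.

## 4 Technical background

Let $\nu_d$ be the law of one coordinate of a uniform point of $\mathbb S$. Its density is proportional to $(1-z^2/d)_+^{(d-3)/2}$. It is the law of $\langle w,x\rangle$ when either vector is held fixed, and of $\langle x_i,x_j\rangle/\sqrt d$ for $i\ne j$.

The law $\nu_d$ is symmetric and its even moments are at most the Gaussian ones, so $\nu_d(|z|>t)\le2e^{-t^2/2}$. Hence, if $z_1,\dots,z_m$ each have law $\nu_d$, with any dependence, a union bound gives
$$
\mathbb E\max_{j\le m}(1+|z_j|)^{s}\le C_s(\log 2m)^{s/2}\qquad(s>0). \tag{6}
$$

Let $(Y_{kj})_{j\le D_k}$ be an orthonormal basis of the spherical harmonics of degree $k$ on $\mathbb S$. The dimension $D_k$ is nondecreasing in $k$, and $D_k\asymp d^k$ for fixed $k$. The polynomials $\sqrt{D_k}\,Q_k(\cdot/\sqrt d)$ form an orthonormal basis of $L^2(\nu_d)$. We use the addition formula, the three-term recurrence and Laplace's integral (see [AH12, Chapter 2] and [DLMF, 18.10.4]):
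$$
Q_k(\langle x,x'\rangle/d)=\frac1{D_k}\sum_{j\le D_k}Y_{kj}(x)Y_{kj}(x'), \tag{7}
$$
$$
tQ_k(t)=s_kQ_{k-1}(t)+(1-s_k)Q_{k+1}(t),\qquad s_k:=\frac{k}{2k+d-2}, \tag{8}
$$
$$
Q_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^k,\qquad |t|\le1. \tag{9}
$$
Here $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. In particular, $|Q_k|\le1$ on $[-1,1]$.

Finally, let $A_i$ be fixed symmetric $p\times p$ matrices and $\omega_i$ independent uniform signs. The matrix Khintchine inequality [Tro15, Theorem 4.1.1] states that
$$
\mathbb E\Big\|\sum_i\omega_iA_i\Big\|\le\sqrt{2\log(2p)}\;\Big\|\sum_iA_i^2\Big\|^{1/2}. \tag{10}
$$

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent bounded p.s.d. $p\times p$ random matrices. Put $S:=\sum_iZ_i$ and $M:=\mathbb ES$, and let $b\ge8\log(2p)\,\mathbb E\max_i\|Z_i\|$. Then:*

*(a) $\mathbb E\|S-M\|\le\sqrt{b\|M\|}+b$, and hence $\mathbb E\|S\|\le2\|M\|+2b$.*

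*(b) $\mathbb E\|(S-M)\alpha\|\le\sqrt{b\,\alpha^\top M\alpha}$ for every fixed $\alpha\in\mathbb R^p$.*

*Proof.* Let $L:=\max_i\|Z_i\|$, so that $\sum_iZ_i^2\preceq LS$. Symmetrization, (10) and Cauchy–Schwarz give
$$
u:=\mathbb E\|S-M\|\le2\,\mathbb E\Big\|\sum_i\omega_iZ_i\Big\|\le\sqrt{8\log(2p)}\;\mathbb E\sqrt{L\|S\|}\le\sqrt{b(\|M\|+u)} .
$$
Solving for $u$ proves (a). Similarly,
$$
\mathbb E\|(S-M)\alpha\|\le2\,\mathbb E\Big(\sum_i\|Z_i\alpha\|^2\Big)^{1/2}\le2\,\mathbb E\sqrt{L\,\alpha^\top S\alpha}\le\sqrt{4\,\mathbb EL\cdot\alpha^\top M\alpha}.
$$
Since $4\,\mathbb EL\le b$, this proves (b). ∎

## 5 Kernel invertibility and concentration: Proof of Theorem 1

### 5.1 Decomposition of the infinite-width kernel

**Lemma 2.** *The expansion (1) holds with $\gamma_k\ge0$ and $\sum_k\gamma_k\le C$. In particular, $\mathbf K^p$ and $\mathbf K^>$ are p.s.d. Moreover, for all $x,x'\in\mathbb S$ and $\alpha\in\mathbb R^n$:*

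*(a) $K^>(x,x)=\gamma_{>\ell}:=\sum_{k>\ell}\gamma_k$, and $|\gamma_{>\ell}-v|\le C/d$.*

*(b) $\|K^>[\alpha]\|_{L^2}^2\le Cd^{-\ell-1}\,\alpha^\top\mathbf K^>\alpha$.*

*(c) $K^>(x,x')^2\le Cd^{-\ell-1}\big(1+|\langle x,x'\rangle|/\sqrt d\big)^{2\ell+2}$.*

*Proof.* Expand $\sigma'=\sum_k\beta_k\sqrt{D_k}\,Q_k(\cdot/\sqrt d)$ in $L^2(\nu_d)$. By (6), $\sum_k\beta_k^2\le C$. Put $t=\langle x,x'\rangle/d$. Formula (7) and Parseval's identity in the variable $w$ give $K(x,x')=t\sum_k\beta_k^2Q_k(t)$, and this series converges absolutely and uniformly. By (8), the expansion (1) holds with
$$
\gamma_k=s_{k+1}\beta_{k+1}^2+(1-s_{k-1})\beta_{k-1}^2,
$$
where the second term is absent for $k=0$. Thus $\gamma_k\ge0$ and $\sum_k\gamma_k=\sum_k\beta_k^2$. Each term of (1) is a p.s.d. kernel by (7).

(a) Summing over $k>\ell$ gives
$$\gamma_{>\ell}=\sum_{k\ge\ell}\beta_k^2-s_\ell\beta_\ell^2-s_{\ell+1}\beta_{\ell+1}^2.$$
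The last two terms are $O(1/d)$. The sum equals $v+O(1/d)$ by Lemma 4 in Appendix A.

(b) Put $c_{kj}:=\sum_i\alpha_iY_{kj}(x_i)$. By (7),
$$
\|K^>[\alpha]\|_{L^2}^2=\sum_{k>\ell}\sum_j\Big(\frac{\gamma_k}{D_k}\Big)^2c_{kj}^2,\qquad 
\alpha^\top\mathbf K^>\alpha=\sum_{k>\ell}\sum_j\frac{\gamma_k}{D_k}\,c_{kj}^2 .
$$
For $k>\ell$ we have $\gamma_k/D_k\le C/D_{\ell+1}\le Cd^{-\ell-1}$.

(c) The number $t+\mathrm i\sqrt{1-t^2}\,U$ has modulus at most $\min(1,|t|+|U|)$. By (9), for every $k>\ell$,
$$
|Q_k(t)|\le\mathbb E(|t|+|U|)^{\ell+1}\le C(|t|+d^{-1/2})^{\ell+1},
$$
where we used $\sqrt{d-1}\,U\sim\nu_{d-1}$. Multiply by $\gamma_k$, sum over $k>\ell$, and square. ∎

*Proof of (2).* Put $\theta:=n/d^{\ell+1}\in[c_0/d,1]$. Let $\Delta:=\mathbf K^>-\gamma_{>\ell}I$, which has zero diagonal, and let $u:=\mathbb E\|\Delta\|$.

For $J\subseteq\{1,\dots,n\}$, let $\Delta_J$ agree with $\Delta$ on $J\times J^c$ and vanish elsewhere. The average of $\Delta_J$ over all subsets $J$ is $\Delta/4$. Therefore
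$$u^2\le16\max_J\mathbb E\|\Delta_J\|^2.$$

Fix $J$ and condition on $(x_j)_{j\notin J}$. The rows $h_i$, $i\in J$, of $\Delta_J$ are then independent, and $\Delta_J^\top\Delta_J=\sum_{i\in J}h_ih_i^\top$. For $\alpha$ supported on $J^c$, the conditional mean of $\langle h_i,\alpha\rangle^2$ is $\|K^>[\alpha]\|_{L^2}^2$. By Lemma 2(b), the conditional mean $M$ of $\Delta_J^\top\Delta_J$ satisfies
$$
\|M\|\le C\theta\|\mathbf K^>\|\le C\theta(1+\|\Delta\|).
$$
By Lemma 2(c) and (6),
$$
\mathbb E\max_i\|h_i\|^2\le n\,\mathbb E\max_{i\ne j}K^>(x_i,x_j)^2\le C\theta(\log n)^{\ell+1}.
$$
Apply Lemma 1(a) conditionally and then take expectations. This gives
$$
u^2\le C\theta\big(1+u+(\log n)^{\ell+2}\big),
$$
so $u\le C\sqrt{\theta(\log n)^{\ell+2}}$. Finally, $\mathbf K-\mathbf K^p-vI=\Delta+(\gamma_{>\ell}-v)I$, and $|\gamma_{>\ell}-v|\le C/d\le C\sqrt\theta$. ∎

The right side of (2) tends to zero by Assumption 2. Since $\mathbf K^p\succeq0$, we obtain $\lambda_{\min}(\mathbf K)\ge v-o_{\mathbb P}(1)$. In particular, the event
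$$\mathcal A:=\{\mathbf K\succeq(v/2)I\},$$
which depends only on $X$, holds with high probability.

### 5.2 Concentration of the finite-width kernel

*Proof of (3).* Write $\mathbf K_N=\sum_{k\le N}Z_k$, where
$$
Z_k:=\frac1{Nd}\Lambda_kXX^\top\Lambda_k,\qquad \Lambda_k:=\operatorname{diag}\big(\sigma'(\langle w_k,x_i\rangle)\big)_{i\le n}.
$$
Given $(X,y)$, these matrices are independent and p.s.d., and their sum has mean $\mathbf K$. Since $n\le Nd$, Assumption 1 and (6) give, for every $X$,
$$
\mathbb E_W\max_{i,k}\sigma'(\langle w_k,x_i\rangle)^2\le Cq^B. \tag{11}
$$
Lemma 1(a), applied to the matrices $x_ix_i^\top$, gives $\mathbb E\|X\|^2\le2n+16d\log(2d)\le Cnq$. Thus Lemma 1 applies conditionally to $(Z_k)$ with $b$ equal to
$$
b_N:=\frac{Cq^{B+1}\|X\|^2}{Nd}=O_{\mathbb P}\Big(\frac{nq^{B+2}}{Nd}\Big)=o_{\mathbb P}(1). \tag{12}
$$

On $\mathcal A$, apply Lemma 1(a) to the matrices $\mathbf K^{-1/2}Z_k\mathbf K^{-1/2}$, with $M=I$ and $b=2b_N/v$. The conditional mean of the left side of (3) is then at most $C(\sqrt{b_N}+b_N)$, which proves (3). ∎

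It follows that $\mathbf K_N\succeq(1-o_{\mathbb P}(1))\mathbf K$. This completes the proof of Theorem 1.

## 6 Generalization error: Proof of Theorems 2 and 3

We work on $\mathcal A$ and set $\alpha:=(\mathbf K+\lambda I)^{-1}y$, so that $\hat f_{\rm KRR}=K[\alpha]$. The vector $\alpha$ does not depend on the weights, and
$$
\frac v2\|\alpha\|^2\le\alpha^\top\mathbf K\alpha\le y^\top(\mathbf K+\lambda I)^{-1}y\le\frac2v\|y\|^2. \tag{13}
$$

Let $H$ be another kernel, with $\mathbf H+\eta I$ invertible. Write $y=(\mathbf H+\eta I)\alpha+r$ and apply $\mathcal T_H^\eta$ to both sides. This yields the identity
$$
\boxed{\;\mathcal T_H^\eta\,y-\hat f_{\rm KRR}=(H-K)[\alpha]+\mathcal T_H^\eta\,r,\qquad r=\big(\mathbf K-\mathbf H+(\lambda-\eta)I\big)\alpha.\;} \tag{14}
$$
We use it with $(H,\eta)=(K_N,\lambda)$ and with $(H,\eta)=(K^p,\lambda+v)$. The next lemma controls $\mathcal T_H^\eta$ in both cases.

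### 6.1 Stability of ridge regression

**Lemma 3.** *Let $H(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi:\mathbb S\to\mathbb R^p$ is a bounded feature map, possibly random but independent of $X$. Let $\eta\ge0$, and suppose that $\mathbf H+\eta I\succeq(v/2)I$ with high probability. Then*
$$
\|\mathcal T_H^\eta\|^2=O_{\mathbb P}(\kappa/n),\qquad \kappa:=1+\log(2p)\,\mathbb E\max_{i\le n}H(x_i,x_i).
$$

*Proof.* Condition on $\phi$. Put $S:=\sum_i\phi(x_i)\phi(x_i)^\top$, $M:=\mathbb E[S\mid\phi]$, and
$$
b_\phi:=1+8\log(2p)\,\mathbb E\big[\max_i\|\phi(x_i)\|^2\,\big|\,\phi\big]=O_{\mathbb P}(\kappa).
$$
For $t\ge1$, let $P:=(M+tb_\phi I)^{-1/2}$. Lemma 1(a) applies to the matrices $P\phi(x_i)\phi(x_i)^\top P$ with $b=1/t$. Since $\|PMP\|\le1$, it gives $\mathbb E\|P(S-M)P\|\le2/\sqrt t$.

With probability at least $1-4/\sqrt t$, this norm is therefore at most $1/2$. In that case $M-S\preceq\frac12(M+tb_\phi I)$, that is, $M\preceq2S+tb_\phi I$. As $t$ is arbitrary, we conclude that, simultaneously for all functions $f=\langle a,\phi(\cdot)\rangle$,
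$$
n\|f\|_{L^2}^2\le2\sum_{i=1}^nf(x_i)^2+O_{\mathbb P}(\kappa)\,\|a\|^2. \tag{15}
$$

Now take any $r\in\mathbb R^n$ and let $f=\mathcal T_H^\eta r$. Its coefficient vector is $a=\sum_ic_i\phi(x_i)$, where $c=(\mathbf H+\eta I)^{-1}r$. When $\mathbf H+\eta I\succeq(v/2)I$, we have
$$
\sum_if(x_i)^2=\|\mathbf Hc\|^2\le\|r\|^2,\qquad 
\|a\|^2=c^\top\mathbf Hc\le r^\top(\mathbf H+\eta I)^{-1}r\le\frac2v\|r\|^2 .
$$
Substituting these bounds in (15) proves the lemma. ∎

The lemma bounds an operator norm, so it applies to vectors $r$ that depend on both the sample and the weights.

### 6.2 Reduction to kernel ridge regression: Proof of (4)

Take $(H,\eta)=(K_N,\lambda)$ in (14). There are three quantities to bound.

**The ridge map.** Theorem 1 gives the eigenvalue condition of Lemma 3. Here $p=Nd$ and $K_N(x_i,x_i)\le\max_k\sigma'(\langle w_k,x_i\rangle)^2$. By (11),
$$
\|\mathcal T_{K_N}^\lambda\|^2=O_{\mathbb P}(q^{B+1}/n).
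$$

**The residual.** We have $r=(\mathbf K-\mathbf K_N)\alpha$. Apply Lemma 1(b), conditionally on $(X,y)$, to the matrices $Z_k$ of Section 5.2. By (12) and (13),
$$
\|r\|^2=O_{\mathbb P}(b_N\,\alpha^\top\mathbf K\alpha)=O_{\mathbb P}\Big(\frac{nq^{B+2}}{Nd}\|y\|^2\Big).
$$

**The function $(K_N-K)[\alpha]$.** Put $g_w:=\sum_i\alpha_i\sigma'(\langle w,x_i\rangle)x_i\in\mathbb R^d$. Then $K_w[\alpha](x)=\sigma'(\langle w,x\rangle)\langle g_w,x\rangle/d$. By Cauchy–Schwarz and (6),
$$
\|K_w[\alpha]\|_{L^2}^2\le\frac1{d^2}\big(\mathbb E_x\sigma'(\langle w,x\rangle)^4\big)^{1/2}\big(\mathbb E_x\langle g_w,x\rangle^4\big)^{1/2}\le\frac{C\|g_w\|^2}{d^2}=\frac Cd\,\alpha^\top\mathbf K_w\alpha .
$$
Given $(X,y)$, the function $K_N[\alpha]$ is an average of $N$ i.i.d. elements of $L^2$ with mean $K[\alpha]$. Hence, by (13),
$$
\mathbb E_W\|(K_N-K)[\alpha]\|_{L^2}^2\le\frac1N\mathbb E_w\|K_w[\alpha]\|_{L^2}^2\le\frac{C}{Nd}\,\alpha^\top\mathbf K\alpha\le\frac{C\|y\|^2}{Nd}.
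$$

Inserting the three bounds in (14) proves (4). ∎

### 6.3 Reduction to polynomial ridge regression: Proof of (5)

Take $(H,\eta)=(K^p,\lambda+v)$ in (14), and bound the same three quantities.

**The ridge map.** By (7), $K^p$ has the features $\sqrt{\gamma_k/D_k}\,Y_{kj}$ with $k\le\ell$. There are at most $Cd^\ell\le Cn$ of them, and $K^p(x,x)\le C$. The eigenvalue condition of Lemma 3 holds because $\eta\ge v$. Therefore
$$
\|\mathcal T_{K^p}^{\lambda+v}\|^2=O_{\mathbb P}\Big(\frac{\log n}n\Big). \tag{16}
$$

**The residual.** Here $r=(\mathbf K-\mathbf K^p-vI)\alpha$. By (2) and (13),
$$
\|r\|^2=O_{\mathbb P}\Big(\frac{n(\log n)^{\ell+2}}{d^{\ell+1}}\|y\|^2\Big).
$$

**The function $(K^p-K)[\alpha]=-K^>[\alpha]$.** Since $\mathbf K^>\preceq\mathbf K$, Lemma 2(b) and (13) give
$$
\|K^>[\alpha]\|_{L^2}^2\le\frac{C\|y\|^2}{d^{\ell+1}}.
$$

Inserting these bounds in (14) proves (5), and with it Theorem 3. ∎

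### 6.4 From predictors to test errors: Proof of Theorem 2

Since $\mathbb E\|y\|^2=n\tau^2$, we have $\|y\|^2=O_{\mathbb P}(n\tau^2)$. By (16), $\|\hat f_{\rm PRR}\|_{L^2}=O_{\mathbb P}(\tau\sqrt{\log n})$. Under Assumption 2, the right sides of (4) and (5) are $O_{\mathbb P}(\tau^2)$. So $\hat f_{\rm KRR}$ and $\hat f_{\rm NT}$ satisfy the same norm bound.

For any two of the three predictors, say $f$ and $g$, it follows that
$$
\begin{aligned}
\big|\|f_*-f\|_{L^2}^2-\|f_*-g\|_{L^2}^2\big|
&\le\big(2\|f_*\|_{L^2}+\|f\|_{L^2}+\|g\|_{L^2}\big)\,\|f-g\|_{L^2}\\
&=O_{\mathbb P}\big(\tau\sqrt{\log n}\big)\,\|f-g\|_{L^2}.
\end{aligned}
$$
Substituting (4) and (5), and using $\log n\le q$ in the first case, gives the two claims of Theorem 2. ∎

## 7 Conclusions

The finite-width and polynomial approximations of [MZ22] are two instances of the identity (14). In both, the stability of the ridge map comes from a lower bound on the regularized kernel matrix and a bound on the size of the features. The target and the noise enter only through $\|y\|$ and $\|f_*\|_{L^2}$, so bias, variance and cross terms need no separate treatment.

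The empirical covariance of the low-degree harmonics is never required to be close to the identity, or even invertible. For this reason the scalings $n\asymp d^\ell$, including $n\asymp d$, need no additional argument. We have not optimized the logarithmic exponents.

## Appendix A: A supporting lemma

**Lemma 4.** *The coefficients $\beta_k$ in the proof of Lemma 2 satisfy $\sum_{k\ge\ell}\beta_k^2=v+O(1/d)$.*

*Proof.* The sum is the squared distance in $L^2(\nu_d)$ from $\sigma'$ to the polynomials of degree less than $\ell$. It therefore equals
$$
\frac{\det\operatorname{Gram}(1,z,\dots,z^{\ell-1},\sigma')}{\det\operatorname{Gram}(1,z,\dots,z^{\ell-1})}.
$$
The number $v$ is the same ratio for the standard Gaussian measure, where the denominator is a positive constant. So it suffices to show that $\int F\,d\nu_d=\mathbb EF(G)+O(1/d)$, with $G\sim\mathsf N(0,1)$, for each fixed measurable $F$ of polynomial growth.

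Let $\rho_d(z):=(1-z^2/d)_+^{(d-3)/2}$ and $d\ge6$. We claim that
$$
|\rho_d(z)-e^{-z^2/2}|\le\frac Cd(1+z^4)\,e^{-z^2/4}. \tag{17}
$$
Both functions lie between $0$ and $e^{-z^2/4}$. This proves (17) for $z^2>d/2$, because then $z^4/d\ge1$. For $z^2\le d/2$, their logarithms differ by at most $C(z^2+z^4)/d$, and (17) follows from $|e^a-e^b|\le|a-b|\max(e^a,e^b)$.

Since $\int F\,d\nu_d=\int F\rho_d\big/\int\rho_d$, applying (17) to the numerator and the denominator finishes the proof. ∎
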